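# Reflexivity and the Differentiability of Distance Functions on Banach Spaces with Smooth Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borwein, Fitzpatrick and Giles proved that in a Banach space with rotund dual, a proximinal set is convex if its distance function is differentiable off the set. We show that a weakly compactly generated space, in particular a separable one, has this property for all its equivalent smooth norms if and only if it is reflexive. Every non-reflexive space of this class has an equivalent rotund smooth norm and a non-convex Chebyshev set whose distance function is $C^\infty$ off the set. Under a second smooth norm the same set has a continuous selection of closest points. In contrast, for sets with convex complement in a smooth quasi-reflexive space, uniqueness and continuity together force convexity. Every non-reflexive weakly compactly generated space also has an equivalent locally uniformly rotund norm, with rotund dual, for which some distance function is generically not Gâteaux differentiable off its set. When the dual is separable, all three norms can be taken Fréchet smooth.

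## 1. Introduction

Let $K$ be a non-empty closed subset of a real Banach space $X$. Our subject is the *distance function*
$$\phi(x)=\phi_K(x)=\inf_{y\in K}\|x-y\|$$
and the extent to which the norm controls it. A point $p(x)\in K$ with $\|x-p(x)\|=\phi(x)$ is a *closest point* to $x$. The set $K$ is *proximinal* if every $x$ has a closest point, and *Chebyshev* if every $x$ has exactly one. A norm is *smooth* (*Fréchet smooth*) if it is Gâteaux (Fréchet) differentiable away from $0$, and then $f_x$ denotes its derivative at $x$.

For a convex function $\Psi$ put
$$\Delta_\Psi(x,y)=\Psi(x)+\Psi(y)-2\Psi\big(\tfrac{x+y}2\big)\ge0 .$$
A norm is *rotund at* $x$ if $\Delta_{\|\cdot\|^2}(x,y)=0$ implies $y=x$. It is *locally uniformly rotund* (LUR) *at* $x$ if $\Delta_{\|\cdot\|^2}(x,x_n)\to0$ implies $x_n\to x$. For a unit vector $x$ these are the usual conditions on unit vectors with $\|x+y\|=2$ or $\|x+x_n\|\to2$.

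Borwein, Fitzpatrick and Giles [2] pursued two questions about $\phi$. The first is when differentiability forces convexity. Extending Vlasov's theorem [13] on Chebyshev sets with continuous closest point mapping, they proved the following [2, Theorem 17].

> (BFG) If $X^*$ is rotund, $K$ is proximinal, and $\phi$ is differentiable at each $x\notin K$ in the direction $x-p(x)$, then $K$ is convex.

The differentiability hypothesis cannot be dropped, since non-convex Chebyshev sets are now known to exist in Hilbert space [16]. In a reflexive space, rotundity of the dual is the same as smoothness. In general it is stronger (Klee [9]), and one would like to know whether smoothness suffices. We show in Section 3 that it fails to suffice in every non-reflexive weakly compactly generated space, after renorming, even for Chebyshev sets with $C^\infty$ distance function. In this class of spaces, the smooth version of (BFG) therefore characterizes reflexivity. Section 4 shows that Vlasov's hypothesis behaves differently: for sets with convex complement it still forces convexity in every smooth quasi-reflexive space.

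The second question is how much differentiability an arbitrary distance function inherits from the norm. If the norm is uniformly Gâteaux differentiable, then off $K$ the function $\phi$ has all right-hand derivatives [14], its Clarke and Michel–Penot subdifferentials agree [2, Theorem 8], and it is Gâteaux differentiable outside a $\sigma$-porous set [15]. In a reflexive space a smooth LUR norm gives generic differentiability, by Lau's theorem [11, 1]. We show in Section 5 that this fails in every non-reflexive weakly compactly generated space for a suitable LUR norm with rotund dual.

## 2. Renorming with Prescribed Points of Contact

We start from a norm $|\cdot|$ on $X$, with closed unit ball $B_0$, satisfying:

> (H) The norm $|\cdot|$ is LUR and its dual norm is rotund.

Every weakly compactly generated space has such an equivalent norm, and if $X^*$ is separable the dual norm may be taken LUR as well [4, Chapters II and VII]. Closeness of norms will mean uniform closeness on $B_0$.

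Non-reflexivity is used only through the following lemma.

**Lemma 1.** *Let $X$ be non-reflexive and $\varepsilon>0$. There are $a_n\in X$, $a_n^*\in X^*$ $(n\ge0)$, $s_n\in X$, $g_n\in X^*$ $(n\geq1)$ and $0<\eta\le\varepsilon^2$ such that*

(i) *$(a_n,a_n^*)$ is biorthogonal, $|a_n|=|a_0^*|=1$ and $|s_n|,|g_n|\le\varepsilon$,*

(ii) *$g_j(s_n)=\eta$ for $j\le n$ and $g_j(s_n)=0$ for $j>n$,*

(iii) *$g_j(a_n)=a_n^*(s_j)=0$ for all $j,n$.*

*Proof.* Choose $a_0,a_0^*$ of norm one with $a_0^*(a_0)=1$. By James's criterion [6], the non-reflexive space $\ker a_0^*$ has bounded sequences of vectors $y_n$ and functionals $y_j^*$ with $y_j^*(y_n)=1$ for $j\le n$ and $y_j^*(y_n)=0$ for $j>n$. Extend $y_j^*$ by $y_j^*(a_0)=0$, and put $y_0=0$. Take $s_n=\sqrt\eta\,y_{2n}$ and $g_n=\sqrt\eta\,y^*_{2n}$ with $\eta$ small. For $n\ge1$ take for $a_n$ and $a_n^*$ suitable multiples of $y_{2n-1}-y_{2n-2}$ and $y^*_{2n-1}-y^*_{2n}$. ∎

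Let $Z$ be the closed span of all the $a_n$ and $s_n$. The bounded sequence $(g_j)$ tends to $0$ pointwise on $Z$, and so uniformly on compact subsets of $Z$.

The next lemma rounds off a convex body while keeping its contact with a given set of functionals. The category step in the proof is the Fabian–Zajíček–Zizler form of Asplund averaging [5].

**Lemma 2.** *Assume* (H). *Let $C$ be the closed unit ball of an equivalent norm, and put $\pi(f)=\sup_Cf$. Let $E\subset X^*$ be non-empty, symmetric, convex and weak\* compact, with $\pi\le1$ on $E$. For $\varepsilon>0$ there is a norm $\|\cdot\|$, with unit ball between $C$ and $(1+\varepsilon)C$, such that*

(i) *$\|f\|\le1$ for $f\in E$, with equality if and only if $\pi(f)=1$,*

(ii) *a unit vector $x$ lies in $C$ if and only if $f(x)=1$ for some $f\in E$,*

(iii) *the norm is LUR at every unit vector outside $C$,*

(iv) *the dual norm is rotund at every unit functional outside $E$, and is LUR there if the dual of $|\cdot|$ is LUR,*

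(v) *if $x\in C$, $\|f_n\|\le1$ and $f_n(x)\to1$, then $\operatorname{dist}(f_n,E)\to0$.*

*Proof.* For $A=C$ or $A=E$ choose $R>\sup_A|\cdot|$ and, measuring distances in $|\cdot|$, put
$$D_A(x)=\sum_{n\ge1}2^{-n}\Big[\operatorname{dist}(x,A)+\frac{|x|^2-R^2}{n}\Big]_+^2 .$$
This function is even, convex and Lipschitz on bounded sets. It vanishes exactly on $A$, and $D_A\le\operatorname{dist}(\cdot,A)^2$ where $|x|\le R$. Also $D_A(x_k)\to0$ implies $\operatorname{dist}(x_k,A)\to0$, and $D_E$ is weak\* lower semi-continuous.

For $x\notin A$ and bounded $(x_k)$ we have
$$\Delta_{D_A}(x,x_k)\to0\quad\Longrightarrow\quad\Delta_{|\cdot|^2}(x,x_k)\to0. \tag{1}$$
Indeed, one of the bracketed convex functions, say $\psi$, is positive at $x$. From $\Delta_{\psi_+^2}(x,x_k)\to0$ we find that $\psi(x_k)$ and $\psi((x+x_k)/2)$ both tend to $\psi(x)$. So $\Delta_\psi(x,x_k)\to0$, which gives (1).

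For small $\kappa>0$ the set $\{\pi+\kappa D_E\le1\}$ is the dual ball of a norm $\|\cdot\|_1$ whose ball lies between $C$ and $(1+\varepsilon)C$. Let $\|\cdot\|_2$ be the norm on $X$ with ball $\{\|\cdot\|_1+D_C\le1\}$. This ball contains $C$, and $\|\cdot\|_1\le\|\cdot\|_2$. In each case the unit sphere is the set where the defining function equals $1$. Hence, by (1) and (H), $\|\cdot\|_2$ satisfies (iii) and $\|\cdot\|_1$ satisfies (iv).

The squares of the norms between $\|\cdot\|_1$ and $\|\cdot\|_2$ form a convex set $\mathcal N$, which is complete for uniform convergence on $B_0$. Given $k$, consider those $q\in\mathcal N$ at distance less than $j^{-2}$ from
$$(1-j^{-1})q'+j^{-1}\|\cdot\|_2^2$$
for some $j\ge k$ and $q'\in\mathcal N$. They form a dense open set. Duality is a homeomorphism of $\mathcal N$ onto the corresponding convex set of squared dual norms, where we define dense open sets in the same way from the dual of $\|\cdot\|_1$. By Baire's theorem some $q=\|\cdot\|^2$ meets all these conditions. On $rB_0$ we have $\Delta_q\ge j^{-1}\Delta_{\|\cdot\|_2^2}-4r^2j^{-2}$ for infinitely many $j$, and similarly in the dual. So for bounded sequences,
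$$\begin{aligned}\Delta_{\|\cdot\|^2}(x,x_n)\to0&\ \Longrightarrow\ \Delta_{\|\cdot\|_2^2}(x,x_n)\to0\quad\text{in }X,\\ \Delta_{\|\cdot\|^2}(f,f_n)\to0&\ \Longrightarrow\ \Delta_{\|\cdot\|_1^2}(f,f_n)\to0\quad\text{in }X^*.\end{aligned}\tag{2}$$

(i) This follows from $\pi(f)\le\|f\|\le\|f\|_1$ and the vanishing of $D_E$ on $E$.

(ii) If a unit vector $x$ lies in $C$, then $\|x\|_2=1$ and so $\|x\|_1=1$. Take $f$ with $\|f\|_1=f(x)=1$. Then $\pi(f)\ge1$, so $D_E(f)=0$ and $f\in E$. Conversely, let $f\in E$ and $f(x)=\|x\|=1$. If $\pi(g)<1$, then
$$(\pi+\kappa D_E)(f+t(g-f))\le1-t(1-\pi(g))+O(t^2)\le1$$
for small $t>0$. Therefore $g(x)\le1$, and by separation $x\in C$.

(iii) Let $\|x\|=1$. If $x/\|x\|_2\in C$, then $\|x\|_1=\|x\|_2=1$ and $x\in C$. So for $x\notin C$ the norm $\|\cdot\|_2$ is LUR at $x$, and (2) applies.

(iv) Let $\|f\|=1$. If $f/\|f\|_1\in E$, then $\pi(f)=\|f\|_1=1$ and $f\in E$. We conclude from (2) as before.

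(v) By (ii) there is $f\in E$ with $f(x)=1$. Then $\Delta_{\|\cdot\|^2}(f,f_n)\to0$, so (2) gives $\|f_n\|_1\to\|f\|_1=1$. For $f_n'=f_n/\|f_n\|_1$ we have $\pi(f_n')\ge f_n'(x)\to1$. Hence $D_E(f_n')\to0$. ∎

## 3. Non-convex Chebyshev Sets with Infinitely Differentiable Distance Function

We will construct a smooth convex function $\rho$, each of whose derivatives is exposed, within a compact convex set $F\subset X^*$, by a vector of $X$. We then choose a norm for which these derivatives attain their norms, while no two members of $F$ do so at the same point. The use of a James sequence to control which functionals attain their norms goes back to Kaufman [7]; see also Kurka [10].

In the construction $X$ is non-reflexive and satisfies (H), $0<\varepsilon<1/8$, and we use the sequences of Lemma 1.

Let $T=[0,1]^{\mathbb N}$. Let $\omega$ be a $C^\infty$ probability density on $\mathbb R$ which is positive exactly on $(0,1)$, and let $m$ be the corresponding product measure on $T$. It has full support. Choose $C^\infty$ functions $\beta_n\ge0$ of $(t_1,\dots,t_n)\in\mathbb R^n$, bounded together with each derivative, such that the sets $V_n=\{t\in T:\beta_n(t)>0\}$ are non-empty and form a base for $T$. Products of bump functions, listed with repetitions, will do. Scale $\beta_n$ so that it and its partial derivatives of order at most $n$ are bounded by $\varepsilon4^{-n}/|a_n^*|$. Define
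$$Sx=\sum_{n\ge1}a_n^*(x)\beta_n,\qquad b(t)=\sum_{k\ge1}2^{-k}t_k,\qquad \rho(x)=a_0^*(x)+\int_T|Sx-b|\,dm .$$
Then $S:X\to C(T)$ is a compact operator of norm at most $\varepsilon$, and $\rho$ is convex. For $\gamma\in L_\infty(m)$ put
$$\ell_\gamma(y)=a_0^*(y)+\int_T\gamma\,Sy\,dm,\qquad F=\{\ell_\gamma:\|\gamma\|_\infty\le1\}.$$
The set $F$ is convex and norm compact. Its members have norm at most $1+\varepsilon$ and annihilate every $s_n$.

**Lemma 3.** *For every $x\in X$ we have $Sx\ne b$ almost everywhere. The function $\rho$ is $C^\infty$ on $X$, and $\rho'(x)=\ell_{\operatorname{sgn}(Sx-b)}$.*

*Proof.* Fix $k$ and consider the ball $|x|<2^{k-1}$. Freeze all coordinates of $t$ except $\tau=t_k$, let $\tau$ range over $\mathbb R$, and write $q(x,\tau)=(Sx-b)(t)$. Only the $\beta_n$ with $n\ge k$ involve $\tau$, so
$$\partial_\tau q\le4^{-k}|x|-2^{-k}\le-2^{-k-1}.$$
Thus $q(x,\cdot)$ has exactly one zero $r(x)$, and Fubini's theorem gives the first assertion.

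Each derivative of $q$ of positive order is bounded on this domain, uniformly in the frozen coordinates. By the implicit function theorem the same holds for $r$, and hence for
$$\int|q|\,\omega\,d\tau=\int_{-\infty}^{r(x)}q\,\omega\,d\tau-\int_{r(x)}^{\infty}q\,\omega\,d\tau .$$
Integrating over the frozen coordinates shows that $\rho$ is $C^\infty$ on the ball. The formula for $\rho'$ follows by dominated convergence. ∎

For $c\in[-1,1]^{\mathbb N}$ put
$$z_c=\varepsilon\sum_{n\ge1}2^{-n}c_na_n,\qquad v_c=\Big(1-\int|Sz_c|\,dm\Big)a_0+z_c .$$
Both depend continuously on $c$, and $Sz_c=\varepsilon\sum2^{-n}c_n\beta_n$. For $\|\gamma\|_\infty\le1$,
$$\ell_\gamma(v_c)=1-\int\big(|Sz_c|-\gamma\,Sz_c\big)\,dm\in[0,1]. \tag{3}$$
Let $G$ be the set of $c$ with $Sz_c\ne0$ almost everywhere. It is a $G_\delta$ set, because $c\mapsto m\{Sz_c=0\}$ is upper semi-continuous. For $c\in G$ the value in (3) is $1$ exactly when $\gamma=\operatorname{sgn}Sz_c$ almost everywhere. So
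$$\ell^c:=\ell_{\operatorname{sgn}Sz_c}$$
is the only member of $F$ taking the value $1$ at $v_c$.

**Lemma 4.** (i) *There is a continuous mapping $x\mapsto c(x)$ of $X$ into $G$ with $\ell^{c(x)}=\rho'(x)$.*

(ii) *There is a Borel set $G_0\subset G$ on which $c\mapsto\ell^c$ is one-to-one and takes every value $\rho'(x)$.*

*Proof.* (i) With $q=Sx-b$, put
$$c_n(x)=\min\{1,\inf_{V_n}q_+\}-\min\{1,\inf_{V_n}(-q)_+\}.$$
This is continuous in $x$. If $q(t)>0$, then $c_n(x)\ge0$ whenever $t\in V_n$, with strict inequality for some such $n$. So $Sz_{c(x)}(t)>0$. The case $q(t)<0$ is symmetric, and Lemma 3 completes the argument.

(ii) Let $q\in C(T)$ be non-zero almost everywhere. Put $\chi_n(q)=1$ if $q\ge0$ on $V_n$, $\chi_n(q)=-1$ if $q\le0$ on $V_n$, and $\chi_n(q)=0$ otherwise. Since $m$ has full support, $\chi(q)$ is well defined and depends only on the almost everywhere class of $\operatorname{sgn}q$. As in (i), $Sz_{\chi(q)}$ has the sign of $q$ wherever $q\ne0$.

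The set $G_0=\{c\in G:\chi(Sz_c)=c\}$ is Borel. For each $x$ it contains $c=\chi(Sx-b)$, and $\ell^c=\rho'(x)$. If $c,c'\in G_0$ and $\ell^c=\ell^{c'}$, then (3) shows that $Sz_c$ and $Sz_{c'}$ have the same sign almost everywhere. So $c=c'$. ∎

Let $\Theta$ be either $G$, which is Polish in its own topology, or $G_0$ with a finer Polish topology [8, Theorem 13.1]. Every Polish space embeds as a closed subset of $\mathbb R^{\mathbb N}$ [8, Theorem 4.17], and hence of $[1,\infty)^{\mathbb N}$. Let $c\mapsto(\alpha_k(c))$ be such an embedding of $\Theta$. Let $s(\cdot)$ be the piecewise linear function on $[1,\infty)$ with $s(n)=s_n$, and put
$$u_c=v_c+\sum_{k\ge1}2^{-k}s(\alpha_k(c)),\qquad C=\overline{\operatorname{co}}\big(\{\pm u_c:c\in\Theta\}\cup(1-2\varepsilon)B_0\big).$$
The mapping $c\mapsto u_c\in Z$ is continuous on $\Theta$, and $|u_c-a_0|\le3\varepsilon$. For $f\in F$ we have $f(u_c)=f(v_c)$, so $|f(x)|\le1$ for $x\in C$.

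**Lemma 5.** *If $x\in C$ and $f(x)=1$ for some $f\in F$, then $x=\int u_c\,d\mu(c)$ for a Borel probability measure $\mu$ on $\Theta$. Moreover, $f=\ell^c$ for $\mu$-almost every $c$, and no other member of $F$ takes the value $1$ at $x$.*

*Proof.* The functional $f$ is at most $0$ at each $-u_c$ and at most $1-\varepsilon$ on $(1-2\varepsilon)B_0$. So $x$ is the norm limit of vectors $x_i=\int u_c\,d\mu_i$, where the $\mu_i$ are finitely supported probability measures. Now $g_j(u_c)\ge0$ always, and $g_j(u_c)\ge2^{-k}\eta$ when $\alpha_k(c)\ge j$. Since $\{x_i\}$ is relatively compact in $Z$, for each $k$ we have
$$\sup_i\mu_i\{\alpha_k\ge j\}\le2^k\eta^{-1}\sup_ig_j(x_i)\to0\quad\text{as }j\to\infty .$$
Every set of the form $\{c:\alpha_k(c)\le j_k\text{ for all }k\}$ is compact, so $(\mu_i)$ is tight. By Prokhorov's theorem a subsequence converges weakly to a probability measure $\mu$. Testing against $X^*$ gives $x=\int u_c\,d\mu$. By (3), any member of $F$ with value $1$ at $x$ equals $\ell^c$ for almost every $c$. ∎

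**Theorem 6.** *Let $X$ be a non-reflexive Banach space satisfying* (H). *There are a closed non-convex set $K$ with convex complement, and two equivalent smooth norms as close to $|\cdot|$ as we please, such that*

(i) *for both norms the distance function of $K$ is $C^\infty$ on $X\setminus K$,*

(ii) *the first norm is rotund and makes $K$ a Chebyshev set,*

(iii) *for the second norm $K$ is proximinal and has a continuous selection of closest points.*

*If the dual of $|\cdot|$ is LUR, both norms are Fréchet smooth.*

*Proof.* Apply Lemma 2 to $C$ and the norm compact set $E=\operatorname{co}(F\cup-F)$. The choice $\Theta=G_0$ gives the first norm and $\Theta=G$ gives the second. Both are close to $|\cdot|$ when $\varepsilon$ is small.

*Smoothness.* Let $\|x\|=1$. If some norming functional of $x$ lies outside $E$, it is the only one by Lemma 2(iv). When the dual of $|\cdot|$ is LUR, the norm is then Fréchet differentiable at $x$ by Šmulian's criterion.

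Otherwise $x\in C$ by Lemma 2(ii), and after a change of sign some member of $F$ norms $x$. By Lemma 5 and (3), all of $F$ is non-negative at $x$. So every norming functional of $x$ lies in $F$, and Lemma 5 shows that there is only one. Lemma 2(v) and the compactness of $E$ now verify Šmulian's criterion, so the norm is Fréchet differentiable at $x$.

*The set.* Put $K=\{\rho\ge0\}$, a closed set with convex complement. Let $\rho_0=\rho-a_0^*$. The two points $\pm ta_1-\rho_0(\pm ta_1)a_0$ lie in $K$. At their midpoint $\rho$ takes the value
$$\rho_0(0)-\tfrac12\big(\rho_0(ta_1)+\rho_0(-ta_1)\big),$$
which is negative for large $t$. So $K$ is not convex.

*Closest points.* Since $\rho'(X)\subset F$, the function $\rho$ has Lipschitz constant at most one in the new norm. Hence $\phi(x)\ge-\rho(x)$ for $x\notin K$. If $\|w\|=1=\rho'(x)(w)$, convexity gives $x-\rho(x)w\in K$. Such a vector $w=u_c$ exists by Lemma 4. Therefore $\phi=-\rho$ on $X\setminus K$, which proves (i).

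Conversely, if $x-\rho(x)w$ is a closest point, then $\rho$ increases at unit rate along the segment leading to it. So the closest points to $x$ are exactly
$$x-\rho(x)w,\qquad\text{where }\|w\|=1=\rho'(x)(w). \tag{4}$$

For $\Theta=G$, the mapping $x\mapsto x+\phi(x)u_{c(x)}$ is a continuous selection. This proves (iii).

For $\Theta=G_0$, Lemmas 2(ii), 4(ii) and 5 show that each $f\in F$ takes the value $1$ at no more than one point of the unit ball. By (4), $K$ is Chebyshev. A non-degenerate segment in the unit sphere would lie in $C$, by Lemma 2(iii). Its midpoint, and hence the whole segment, would then be normed by a member of $F$ or $-F$, which is impossible. So the norm is rotund. ∎

For the converse we recall a standard observation.

**Lemma 7.** *Let the norm be smooth and let $x\notin K$ have a closest point $p$. Suppose that for each $y\in X$ there are $p_t\in K$ with $\|x+ty-p_t\|\le\phi(x+ty)+t^2$ and $p_t\to p$ as $t\to0^+$. Then $\phi$ is Gâteaux differentiable at $x$ and $\phi'(x)=f_{x-p}$.*

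*Proof.* We have
$$t\,f_{x-p_t}(y)-t^2\le\phi(x+ty)-\phi(x)\le\|x+ty-p\|-\|x-p\|,$$
and $z\mapsto f_z$ is norm to weak\* continuous. ∎

**Corollary 8.** *For a weakly compactly generated Banach space $X$ the following are equivalent.*

(i) *$X$ is reflexive.*

(ii) *For every equivalent smooth norm, each proximinal set whose distance function is Gâteaux differentiable off the set is convex.*

(iii) *For every equivalent rotund smooth norm, each Chebyshev set whose distance function is $C^\infty$ off the set is convex.*

(iv) *For every equivalent smooth norm, each proximinal set with a continuous selection of closest points is convex.*

*If $X^*$ is separable, "smooth" may be replaced throughout by "Fréchet smooth".*

*Proof.* A smooth reflexive space has rotund dual, so (i) implies (ii) by (BFG). Clearly (ii) implies (iii), and it implies (iv) by Lemma 7. By Theorem 6, each of (iii) and (iv) implies (i). ∎

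## 4. Continuity of the Closest Point Mapping in Quasi-reflexive Spaces

Theorem 6 obtains uniqueness and continuity from different norms. For sets with convex complement this separation cannot always be avoided. Recall that $X$ is *quasi-reflexive* if $X^{**}/X$ is finite-dimensional. The next result extends Vlasov's theorem, for such sets, to smooth quasi-reflexive spaces whose dual need not be rotund.

**Theorem 9.** *Let $X$ be a smooth quasi-reflexive Banach space and let $K$ be a Chebyshev set whose complement $U$ is non-empty and convex. If the closest point mapping is continuous on $U$, then $K$ is a half-space.*

*Proof.* For $y\in U$ put $u(y)=(y-p(y))/\phi(y)$. The function $\phi$ is concave on $U$, and by Lemma 7 it has Gâteaux derivative $f_{u(y)}$. Fix $x\in U$ and write $v=u(x)$ and $f=f_v$. Then
$$\psi(y)=\phi(x)+f(y-x)-\phi(y)$$
is convex and non-negative on $U$. The set $L=\{y:\phi(y)\ge\phi(x),\ \psi(y)=0\}$ is closed and convex, and contains $x$.

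Let $y\in L$. The affine function $\phi(x)+f(\cdot-x)$ is positive on $U$ and vanishes at $y-\phi(y)v$. So this point lies in $K$, and uniqueness gives $u(y)=v$. We claim:

> (5) There are $z\in X$ arbitrarily close to $v$ such that $y+tz\in L$ for all small $t>0$.

For $0<\delta<1$, a partition of unity gives a locally Lipschitz mapping $u_\delta$ of $U$ into the unit ball with $\|u_\delta-u\|\le\delta$. Let $\gamma_\delta$ solve $\gamma_\delta'=u_\delta(\gamma_\delta)$ with $\gamma_\delta(0)=y$. Since $(\phi\circ\gamma_\delta)'\ge1-\delta$, the solution stays in a closed subset of $U$ and exists on $[0,1]$. Fix an ultrafilter along which $\delta\to0$. For a step function $k$ on $[0,1]$ put
$$\Gamma k=\text{weak*-}\lim\int_0^1k\,\gamma_\delta'\ \in X^{**}.$$

Suppose that $|k|\le\min\{1,\phi(x)/2\}$. The point $y+\int k\gamma_\delta'$ lies within $\phi(x)/2$ of $y$ and within $1-\int k$ of $\gamma_\delta(1)$. So
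$$\phi\Big(y+\int k\gamma'_\delta\Big)\ge\phi(y)+\int k-\delta .$$
If $\Gamma k\in X$, then weak upper semi-continuity of the concave function $\phi$ gives $\phi(y+\Gamma k)\ge\phi(y)+\int k$. Adding the same inequality for $-k$, we obtain $\psi(y+\Gamma k)+\psi(y-\Gamma k)\le0$. Let $W$ be the range of $\Gamma$. We have shown that $\psi(y+tz)=0$ for every $z\in W\cap X$ and all small $t$.

Put $w_s=\Gamma(s^{-1}1_{[0,s]})$. By continuity of $u$ at $y$, we have $w_s\to v$ in norm as $s\to0^+$. Let $Q:X^{**}\to X^{**}/X$ be the quotient mapping. Since $Q(W)$ is finite-dimensional, $Q|_W$ has a bounded linear right inverse $R:Q(W)\to W$. Then $z_s=w_s-RQw_s$ lies in $W\cap X$ and tends to $v$. Eventually $f(z_s)>0$, and this proves (5).

Suppose that $x+t_0v\notin L$ for some $t_0>0$. By separation there is $g\in X^*$, bounded above on $L$, with $g(v)>0$. Ekeland's principle gives $y\in L$ such that
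$$g(y'-y)\le\tfrac12g(v)\|y'-y\|\quad\text{for all }y'\in L,$$
contrary to (5). Hence $\phi(x+tv)=\phi(x)+t$ for all $t>0$. For any $y\in X$,
$$\phi(y)\ge\lim_{t\to\infty}\big(\phi(x)+t-\|x+tv-y\|\big)=\phi(x)+f(y-x).$$
Together with $\psi\ge0$ on $U$, this shows that $U=\{y:\phi(x)+f(y-x)>0\}$. ∎

**Example 10.** James's space is quasi-reflexive, is not reflexive, and has separable dual. By Theorem 6 it has an equivalent rotund Fréchet smooth norm and a non-convex Chebyshev set, with convex complement, whose distance function is $C^\infty$ off the set. By Theorem 9, no equivalent smooth norm on this space admits a non-convex Chebyshev set with convex complement and continuous closest point mapping.

We do not treat Vlasov's hypothesis for other sets, or in spaces that are not quasi-reflexive.

## 5. Failure of Generic Differentiability in Spaces with Rotund Dual

A uniformly Gâteaux differentiable norm has rotund dual. We now show that this weaker property does not give generic differentiability of distance functions, even for an LUR norm. We will alter a set repeatedly so that its distance function acquires thin layers of prescribed slope. For general Lipschitz functions this is a familiar way to enlarge the Clarke subdifferential; compare [3]. Here the norm must be designed to allow it.

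Again $X$ is non-reflexive and satisfies (H), $0<\varepsilon<1/8$, and we use Lemma 1. With $s_0=0$ put
$$h_j=a_0^*+g_j+(-1)^j\varepsilon\frac{a_1^*}{|a_1^*|},\qquad e=\frac{|a_1^*|}{\varepsilon}\,a_1,$$
$$w_n=\Big(1-\eta-\frac\varepsilon n\Big)a_0+s_n,\qquad d_n=\frac{s_n-s_{n-1}}\eta,\qquad\delta_n=\frac{\varepsilon2^{-n}}{|d_n|}.$$
Then $|h_j|\le1+2\varepsilon$ and $h_j(e)=(-1)^j$. The bounded sequence $(d_n)$ is biorthogonal to both $(h_j)$ and $(g_j)$, so $\delta_n\le\varepsilon^22^{-n}$. For non-negative $\mu\in\ell_1$ write
$$h_\mu=\sum\mu_jh_j,\qquad\|\delta\mu\|_2=\Big(\sum\delta_j^2\mu_j^2\Big)^{1/2},\qquad N(\mu)=\sum\mu_j+\|\delta\mu\|_2 .$$
Finally let $J=\{\sum\delta_n\xi_nd_n:\sum\xi_n^2\le1\}$, a convex subset of $Z\cap\varepsilon B_0$.

**Lemma 11.** *There is an equivalent LUR norm with rotund dual whose unit ball contains every $w_n+J$ and for which $\|h_\mu\|=N(\mu)$ for all $\mu\ge0$. It tends to $|\cdot|$ as $\varepsilon\to0$, and it is Fréchet smooth if the dual of $|\cdot|$ is LUR.*

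*Proof.* Let $C$ be the closed convex hull of the sets $\pm(w_n+J)$ and $(1-3\varepsilon)B_0$. Then $C\subset(1+2\varepsilon)B_0$ and
$$\pi(f)=\max\Big\{\sup_n|f(w_n)|+\Big(\sum\delta_n^2f(d_n)^2\Big)^{1/2},\ (1-3\varepsilon)|f|\Big\}.$$
In particular $\pi(h_\mu)=N(\mu)$. Let $A$ be the weak\* closure of $\{h_\mu:N(\mu)\le1\}$, and apply Lemma 2 with $E=\operatorname{co}(A\cup-A)$. By Lemma 2(i), $\|h_\mu\|=N(\mu)$. Note that on $E$ the second term of the maximum is at most $1-\varepsilon$.

We first show that the unit functionals in $E$ are the $\pm h_\mu$ with $N(\mu)=1$. Any $f\in A$ is the weak\* limit of a net $h_{\mu^\alpha}$ with $\mu^\alpha\to\mu$ coordinatewise and $\sum_j\mu_j^\alpha\to M$. Here $\sum\mu_j\le M$ and $M+\|\delta\mu\|_2\le1$. Also $f(d_n)=\mu_n$ and
$$f(w_n)=\Big(1-\eta-\frac\varepsilon n\Big)M+\eta\sum_{j\le n}\mu_j\ \ge\ \frac M2 . \tag{6}$$
So $\pi(f)=1$ forces $\sum\mu_j=M$ and $N(\mu)=1$. The net then converges in $\ell_1$, and $f=h_\mu$. Now let $f=\lambda f_1-(1-\lambda)f_2$ with $f_i\in A$ and $0<\lambda<1$. If $\pi(f)=1$, then $\pi(f_1)=\pi(f_2)=1$. By (6), both sequences $f_i(w_n)$ have positive lower bounds, and the resulting cancellation gives $\pi(f)<1$, a contradiction.

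By Lemma 2(iv), a non-degenerate segment in the dual sphere must lie in $E$. Up to sign it therefore consists of functionals $h_\mu$ with $N(\mu)=1$. The rotundity of $\mu\mapsto\|\delta\mu\|_2$ excludes this, so the dual norm is rotund.

Next we show that no $f\in E$ takes the value $1$ at a point $x\in C$. Otherwise we may assume $f=h_\mu$ with $N(\mu)=1$. This functional is non-positive on the sets $-(w_n+J)$ and at most $1-\varepsilon$ on $(1-3\varepsilon)B_0$. So
$$x=\lim_i\Big(\sum_n\lambda_n^iw_n+q_i\Big)$$
with convex coefficients $\lambda^i_n$ and $q_i\in J$. On $w_n+J$ we have $h_\mu\le1-(\varepsilon/n)\sum\mu_j$, so $\lambda_n^i\to0$ for each $n$. It follows that $g_j(x)\ge\eta-\delta_j$ for every $j$, which is impossible since $x\in Z$.

By Lemma 2(ii), no unit vector lies in $C$ and no norming functional lies in $E$. Parts (iii) and (iv) of that lemma give the remaining assertions. ∎

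We use this norm until the end of the proof of Theorem 14. Call a non-empty closed set $K$ an *upper set of order $n$* if $y\in K$ and $h_i(y')\ge h_i(y)$ for all $i\le n$ together imply $y'\in K$. For such a set, $\phi_K$ is a non-increasing function of $h_1,\dots,h_n$ alone. For $r>0$ the set $K^r=\{\phi_K\le r\}$ is again an upper set of order $n$, with distance function $(\phi_K-r)_+$.

**Lemma 12.** *Let $K$ be an upper set of order $n$, and let $j>n$ and $c\in\mathbb R$. Put $H=\max\{\phi_K,\,c-h_j\}$. Then the distance function of $K\cap\{h_j\ge c\}$ lies between $H/(1+\delta_j)$ and $H$.*

*Proof.* The lower bound holds because $\|h_j\|=1+\delta_j$. For the upper bound let $t>t'>H(x)$, and choose $z$ with $\|z\|\le1$ and $x+t'z\in K$. We have $h_\mu(z)\le N(\mu)$ for every $\mu\ge0$. By separation in $\mathbb R^n$ there is $\xi$ in the Euclidean unit ball with $h_i(z)\le1+\delta_i\xi_i$ for $i\le n$. For $l\ge j$ the vector
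$$y=w_l+\sum_{i\le n}\delta_i\xi_id_i$$
has norm at most one. It satisfies $h_i(y)=1+\delta_i\xi_i-\varepsilon/l$ for $i\le n$, and $h_j(y)=1-\varepsilon/l$. Since $1+\delta_i\xi_i>0$, we get $x+ty\in K\cap\{h_j\ge c\}$ for large $l$. ∎

**Lemma 13.** *Let $K$ be an upper set of order $n$, and let $k\in\mathbb N$ and $\sigma>0$. There are an upper set $K'$ of finite order, with $K\subset K'\subset K^\sigma$, and a number $0<t<\sigma$ with the following property. Every $x$ with $\|x\|\le k$ and $\phi_K(x)\ge1/k$ lies within $1/k$ of a point $x'$ for which*
$$(-1)^k\big(\phi_{K'}(x'+te)-\phi_{K'}(x')\big)>\tfrac34t .$$

*Proof.* Write $\phi=\phi_K$. Choose $L\ge1$ which bounds every $\|d_j\|$, and which bounds every $|\phi+h_j|$ on the ball $\|x\|\le k$. Choose $c_1<\dots<c_M$ so that each point of $[-L,L]$ is within $1/(2kL)$ of one of them. Take $\tau>0$ with
$$(M+1)\tau<\min\{\sigma,1/(2kL)\},$$
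and put $t=\tau/(6\|e\|)$. Since $\|e\|\ge1/2$, we have $t<\sigma$. Finally choose $j>n$ with $j+k$ odd, so large that $\delta_j(\phi(0)+k+2)<t/8$.

Define
$$K'=K\cup\bigcup_{i=1}^M\big(K^{i\tau}\cap\{h_j\ge c_i\}\big),\qquad\Phi=\min\Big\{\phi,\ \min_i\max\{\phi-i\tau,\ c_i-h_j,\ 0\}\Big\}.$$
Then $K'$ is an upper set of order $j$ lying between $K$ and $K^\sigma$. By Lemma 12,
$$0\le\Phi-\phi_{K'}\le\delta_j\phi . \tag{7}$$

Suppose that a point $y$ satisfies
$$\phi(y)\ge M\tau\quad\text{and}\quad(i-1)\tau\le\phi(y)+h_j(y)-c_i\le i\tau . \tag{8}$$
Then $\Phi(y)=c_i-h_j(y)$. Indeed, the $i$th maximum has this value. The earlier maxima and $\phi(y)$ are at least $\phi(y)-(i-1)\tau\ge c_i-h_j(y)$. The later maxima are no smaller, because the $c_i$ increase.

Given $x$ as in the statement, choose $i$ with $|\phi(x)+h_j(x)-c_i|\le1/(2kL)$. Translation by a multiple of $d_j$ leaves $\phi$ unchanged. So there is $x'=x+rd_j$, with $|r|\le1/(kL)$, such that
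$$\phi(x')+h_j(x')-c_i=(i-\tfrac12)\tau .$$
Then $\|x'-x\|\le1/k$. Since $\phi+h_j$ has Lipschitz constant at most $3$, both $x'$ and $x'+te$ satisfy (8). Hence
$$\Phi(x'+te)-\Phi(x')=-th_j(e)=(-1)^kt,$$
and (7) completes the proof. ∎

**Theorem 14.** *Let $X$ be a non-reflexive Banach space satisfying* (H). *There are an equivalent LUR norm with rotund dual, as close to $|\cdot|$ as we please, a non-empty closed set $K\ne X$ and a vector $e$ such that*

(i) *on a dense $G_\delta$ subset of $X\setminus K$ the distance function has no right-hand derivative in the direction $e$,*

(ii) *its Clarke subdifferential is not a singleton at any point of $X\setminus K$.*

*If the dual of $|\cdot|$ is LUR, the norm is also Fréchet smooth.*

*Proof.* Use the norm of Lemma 11. Start with $K_0=\{h_1\ge0\}$ and $\sigma_1=1/2$. Given $K_{k-1}$ and $\sigma_k$, let Lemma 13 provide $K_k$ and $t_k$, and put $\sigma_{k+1}=t_k/16$. Let $K$ be the closure of $\bigcup K_k$, with distance function $\phi$. Then $\phi\ge\phi_{K_0}-1$, so $K\ne X$. Also
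$$0\le\phi_{K_k}-\phi\le\sum_{l>k}\sigma_l<t_k/8 .$$
Any $x\notin K$ satisfies $\|x\|\le k$ and $\phi_{K_{k-1}}(x)\ge1/k$ for all large $k$. So there are $x_k\to x$ with
$$(-1)^k\,\frac{\phi(x_k+t_ke)-\phi(x_k)}{t_k}>\frac12 . \tag{9}$$
The Clarke generalized directional derivative at $x$ is therefore at least $1/2$ in both directions $e$ and $-e$. This proves (ii).

For each $n$ and each choice of sign, the set
$$\big\{x\notin K:\ \pm\big(\phi(x+te)-\phi(x)\big)>t/2\ \text{ for some }0<t<1/n\big\}$$
is open, and by (9) it is dense in $X\setminus K$. The intersection of these sets is the $G_\delta$ set required in (i). ∎

By Preiss's theorem [12], a Lipschitz function on a smooth Banach space is Gâteaux differentiable on a dense set. At such points its Michel–Penot subdifferential is a singleton. So for the set in Theorem 14, the two subdifferentials identified in [2, Theorem 8] differ on a dense subset of $X\setminus K$.

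**Corollary 15.** *A weakly compactly generated Banach space $X$ is reflexive if and only if, for every equivalent LUR norm with rotund dual, every distance function is Gâteaux differentiable on a dense $G_\delta$ subset of the complement of its set. If $X^*$ is separable, it is enough to consider those norms which are also Fréchet smooth.*

*Proof.* In a reflexive LUR space, Lau's theorem [11, 1] gives a dense $G_\delta$ subset of $X\setminus K$ at each point of which every minimizing sequence in $K$ converges. Lemma 7 applies at those points. The converse follows from Theorem 14. ∎
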